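# Outrunning shallow water waves: controllability and sharp cost for a wave maker with a nonnegative profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearized gravity water waves in a rectangle, driven by a wave maker with a scalar input and a fixed nonnegative vertical profile $h$ of mean one. When the shallowness parameter $\mu$ tends to zero, each Fourier mode converges to a mode of the string with Neumann control. This limit does not depend on $h$, and its minimal control time is $2\pi$. We ask whether a suitable profile can beat this time, and at what cost. We prove that the system is approximately controllable either in every positive time or in none, according to the divergence or convergence of an explicit integral which measures the flatness of $h$ at the surface. If the support of $h$ begins at depth $d>0$, then inputs of duration $T<2\pi$ and norm at most $\exp(M/(d\mu))$ leave, in the limit, the same least energy as inputs of a longer duration leave in the string. We express $M$ in terms of the two durations by complete elliptic integrals. We also find the sharp cost for the profiles proportional to $\exp(-c|y|^{-\gamma})$ with $\gamma\ge1$. At the threshold $\gamma=1$ it is doubly exponential.

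## 1. Introduction and main results

This work concerns the effect of the shape of a wave maker on the time needed to calm a shallow tank. We use the dimensionless model of Su [1]. The water occupies $\Omega=(0,\pi)\times(-1,0)$, and the *shallowness parameter* $\mu\in(0,1]$ is the squared ratio of the depth to the horizontal scale (see Lannes [5]). The velocity potential $\phi_\mu$ and the elevation $\zeta_\mu$ satisfy

$$
\left\{\begin{aligned}
&\mu\,\partial_x^2\phi_\mu+\partial_y^2\phi_\mu=0&&\text{in }\Omega,\\
&\partial_t\zeta_\mu=\mu^{-1}\partial_y\phi_\mu,\qquad \partial_t\phi_\mu+\zeta_\mu=0&&\text{on }y=0,\\
&\partial_x\phi_\mu(t,0,y)=-h(y)v(t),\\
&\partial_x\phi_\mu(t,\pi,y)=0=\partial_y\phi_\mu(t,x,-1).
\end{aligned}\right.\tag{1.1}
$$

The input is the acceleration $u=dv/dt$. Throughout, a *profile* is a function $h$, independent of $\mu$, such that

$$h\in L^2[-1,0],\qquad h\ge0,\qquad \int_{-1}^0h(y)\,dy=1.\tag{1.2}$$

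For the piston $h=1$ and a fixed input, it is proved in [1] that $\zeta_\mu$ converges, as $\mu\to0$, to the solution of

$$\partial_t^2\zeta=\partial_x^2\zeta,\qquad \partial_x\zeta(t,0)=u(t),\qquad\partial_x\zeta(t,\pi)=0.\tag{1.3}$$

Every other profile leads, mode by mode, to the same limit (see Section 2). The string (1.3) can be brought to rest in time $2\pi$, and in general no sooner. Although the limit equation forgets the profile, the control time need not. We therefore ask:

*Can a wave maker of another shape calm the water before the time $2\pi$, and how large must its input be?*

The control theory of (1.1) starts with Reid and Russell [3] and Mottelet [4]. The lack of approximate controllability in finite time goes back to these papers, and it is contrasted in [1] with the exact controllability of (1.3). Su, Tucsnak and Weiss [2] proved well-posedness and studied which zero-mean profiles allow strong or polynomial stabilization. Other containers are considered by Fontelos and López-Ríos [6]. With surface tension the group velocity is unbounded, and Alazard, Baldi and Han-Kwan [7] obtained small-time controllability by a localized pressure. In (1.1), by contrast, the group velocity never exceeds one. Exponentially large costs are familiar for the heat equation [8, 9] and for transport with vanishing viscosity [10], where the critical times were recently determined by Koike and Laheurte [11]. We know of no earlier finite-time controllability criterion in terms of $h$, nor of sharp costs for (1.1) below the time $2\pi$.

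We now fix some notation. We call (1.1) *approximately controllable in time $T$* if the states $(\zeta_\mu,\partial_t\zeta_\mu)(T)$ reached from rest with $u\in L^2[0,T]$ are dense in $W^{\frac12,2}[0,\pi]\times L^2[0,\pi]$. Let $A_\mu$ be the Dirichlet to Neumann map. As in [1], we measure the waves by the $L^2\times L^2$ norm of

$$w_\mu=\big(\partial_t\zeta_\mu,\ (\mu^{-1}A_\mu)^{1/2}\zeta_\mu\big).$$

This norm does not see the mean water level. We fix initial data $\zeta_\mu(0)=\zeta_0\in W^{1,2}[0,\pi]$ and $\partial_t\zeta_\mu(0)=\zeta_1\in L^2[0,\pi]$, and we always write $T=2\tau$. For $L\in[1,\infty]$, the least residual with budget $e^L$ is

$$r_\mu(L)=\inf\big\{\|w_\mu(T)\|\ :\ \|u\|_{L^2[0,T]}\le e^L\big\}.\tag{1.4}$$

Let $g$ be the velocity of the uncontrolled string at $x=0$. It is $2\pi$-periodic, with $g(\pm t)=\zeta_1(t)\pm\zeta_0'(t)$ for $0<t<\pi$. We set

$$\rho(\sigma)=\Big(\frac12\int_{\sigma<|t|<\pi}|g(\tau+t)|^2\,dt\Big)^{1/2}\qquad(0<\sigma\le\pi).\tag{1.5}$$

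This is the least residual of the string when its free motion is controlled during $[\tau-\sigma,\tau+\sigma]$. In particular, $\rho(\tau)$ is the best that (1.3) can do on $[0,T]$, and $\rho(\pi)=0$. Finally, we describe the profile by

$$\Lambda(s)=-\log\int_{-s}^0h(y)\,dy\in[0,\infty],\qquad J(L)=\int_0^1\sqrt{\frac{\min\{L,\Lambda(s)\}}{s}}\,ds,\tag{1.6}$$

and by its *depth* $d=\max\{s:\Lambda(s)=\infty\}\in[0,1)$.

Our first result covers all profiles.

**Theorem 1.1.** *Let $h$ satisfy (1.2).*

1. *For any $\mu\in(0,1]$ and $T>0$, the system (1.1) is approximately controllable in time $T$ if and only if $J(\infty)=\infty$.*
2. *Let $0<T<2\pi$, and let $L_\mu\in[1,\infty]$ tend to $\infty$ as $\mu\to0$. If $\sqrt\mu\,J(L_\mu)\to0$, then $r_\mu(L_\mu)\to\rho(\tau)$. If $\sqrt\mu\,J(L_\mu)\to\infty$, then $r_\mu(L_\mu)\to0$.*

The integral $J(\infty)$ is finite for the piston, for the hinged flap, and whenever $h$ vanishes at most to finite order at the surface. In the limit, these wave makers gain nothing over the string, even with unrestricted inputs. The integral is infinite for every *submerged* profile, that is, whenever $d>0$. In this case we can determine the gain exactly.

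Let $K,E$ be the complete elliptic integrals of the first and second kind with modulus $\nu$, and let $K',E'$ be those with modulus $\sqrt{1-\nu^2}$. For $0<\tau<\sigma$ define

$$M_2(\tau,\sigma)=\frac{\pi\sigma}{8K}\Big(\sigma K'-\frac{\tau E'}{\nu}\Big),\qquad\text{where }\nu\in(0,1)\text{ solves }\ \frac{K-E}{\nu K}=\frac\tau\sigma.\tag{1.7}$$

**Theorem 1.2.** *Let $h$ satisfy (1.2) with $d>0$, and let $0<\tau<\sigma\le\pi$. Then, as $\mu\to0$,*

$$\mu L_\mu\to\frac{M_2(\tau,\sigma)}{d}\qquad\Longrightarrow\qquad r_\mu(L_\mu)\to\rho(\sigma).$$

With this budget the wave maker acts as though it had started $\sigma-\tau$ earlier and stopped $\sigma-\tau$ later. The only feature of $h$ that matters is its depth.

To treat profiles which reach the surface, we extend (1.7) to $1<p\le2$. Put $I_j=\int_0^1t^j[(1-t^2)(1-\nu^2t^2)]^{-1/2}dt$, and define $\nu$, $a$ and $M_p$ by

$$\frac{\nu I_p}{I_{p-2}}=\frac\tau\sigma,\qquad a^{p-1}=\frac{\pi\sigma}{2pI_{p-2}},\qquad M_p(\tau,\sigma)=\frac{p-1}{p}\,a\Big(\sigma K'-\frac{\tau E'}\nu\Big).\tag{1.8}$$

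We check in Section 4 that $\nu$ exists and is unique. Since $I_0=K$ and $I_2=(K-E)/\nu^2$, the case $p=2$ is (1.7).

**Theorem 1.3.** *Let $h$ satisfy (1.2) with $\Lambda(s)\sim cs^{-\gamma}$ as $s\to0$, where $c>0$ and $\gamma\ge1$. Let $0<\tau<\sigma\le\pi$ and set*

$$p=\frac{2\gamma}{1+\gamma},\qquad\kappa=(1+\gamma)(c\gamma^{-\gamma})^{\frac1{1+\gamma}}.\tag{1.9}$$

*Then $r_\mu(L_\mu)\to\rho(\sigma)$ as $\mu\to0$ in each of the following cases:*

1. *$\gamma>1$ and $\mu^{\frac\gamma{\gamma-1}}L_\mu\to\kappa^{-\frac1{p-1}}M_p(\tau,\sigma)$;*
2. *$\gamma=1$ and $\sqrt\mu\,\log L_\mu\to\dfrac{\pi(\sigma-\tau)}{4\sqrt c}$.*

This applies to $h$ proportional to $\exp(-c|y|^{-\gamma})$. For $0<\gamma<1$ such a profile has $J(\infty)<\infty$.

These results can be restated in terms of the cost $\mathcal C_\mu(\delta)=\inf\{\|u\|_{L^2[0,T]}:\|w_\mu(T)\|\le\delta\}$, with $\inf\emptyset=\infty$.

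**Corollary 1.4.** *Let $0<T<2\pi$ and $0<\delta<\rho(\tau)$. Assume that $\rho(\sigma)=\delta$ has exactly one solution $\sigma$, which excludes at most countably many $\delta$. Then for every $h$ satisfying (1.2),*

$$\lim_{\mu\to0}\mu\log\mathcal C_\mu(\delta)=\frac{M_2(\tau,\sigma)}d,$$

*where the right side is $\infty$ if $d=0$. For the profiles of Theorem 1.3, the limit in case 1 or case 2 of that theorem holds with $\log\mathcal C_\mu(\delta)$ in place of $L_\mu$.*

**Remark 1.5.** The usual expansions of the elliptic integrals give

$$M_2\sim\frac{\pi^2}{16}(\sigma-\tau)^2\quad(\tau/\sigma\to1),\qquad M_2=\frac{\sigma^2}4\Big(\log\frac{2\sigma}\tau-\frac12+o(1)\Big)\quad(\tau/\sigma\to0).$$

Informally, the water above a submerged wave maker attenuates a high time frequency $\omega$ by about $e^{-d\mu\omega^2}$. It thus acts like a heat kernel in the time variable, and it spreads the input beyond $[0,T]$. The tail of this kernel would suggest the constant $(\sigma-\tau)^2/4$, which by Remark 1.5 is not the right one. The correct constant comes from a free boundary problem, whose solution gives both bounds. We use it in the frequency plane for the lower bound on the residual, and we use its Legendre transform for the upper bound.

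Several ingredients are classical. The duality in Proposition 3.1 is that of Lions [12]. The compactness argument in Proposition 3.2 adapts Beurling's proof of his sampling theorem [13]. Lemma 4.1 is a quantitative form of quasi-analyticity in the tradition of Denjoy, Carleman, Levinson, Bang and Beurling (see [14]). The averaging over dilations in Proposition 4.2 is modelled on the treatment of the external fields $|x|^p$ by Mhaskar, Saff and Rakhmanov (see [15]).

In Section 2 we compute the frequencies and the attenuation caused by the profile. Section 3 turns (1.4) into a moment problem and gives criteria for bounding $r_\mu$ from each side. Section 4 contains the two main analytic tools, and the theorems are proved in Section 5.

## 2. Spectral form of the Dirichlet to Neumann and Neumann to Neumann maps

We write $\varepsilon=\sqrt\mu$. Constants $C$ are independent of $\mu$, and $\asymp$ denotes two-sided bounds with positive constants.

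Let $\varphi_0=\pi^{-1/2}$ and $\varphi_k=\sqrt{2/\pi}\cos kx$ for $k\ge1$. We understand (1.1) in its well-posed form $\partial_t^2\zeta_\mu+\mu^{-1}A_\mu\zeta_\mu=\mu^{-1}B_\mu(hu)$, where $B_\mu$ is the Neumann to Neumann map [1, 2]. Green's formula with the test function $\varphi_k(x)\cosh(\varepsilon k(y+1))/\cosh(\varepsilon k)$ shows that $\eta_k=\langle\zeta_\mu,\varphi_k\rangle$ satisfies

$$\ddot\eta_k+\omega_k^2\eta_k=-\varphi_k(0)\,b_k\,u\qquad(k\ge0).\tag{2.1}$$

Here $\omega_k=\lambda(\varepsilon k)/\varepsilon$ and $b_k=b(\varepsilon k)$, with

$$\lambda(\xi)=\sqrt{\xi\tanh\xi},\qquad b(\xi)=\int_{-1}^0h(y)\frac{\cosh(\xi(y+1))}{\cosh\xi}\,dy.$$

We put $\omega_{-k}=-\omega_k$ and $b_{-k}=b_k$. For each $k$ we have $\omega_k\to k$ and $b_k\to1$ as $\mu\to0$. With these limit values, (2.1) is the modal form of (1.3).

### 2.1. The frequencies

**Lemma 2.1.** *For $\mu\in(0,1]$ and $k\ge0$,*

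$$\sqrt{k\tanh1}\le\omega_k\le\min\{k,\sqrt{k/\varepsilon}\},\qquad0<\omega_{k+1}-\omega_k\le\min\Big\{1,\frac1{\varepsilon\omega_k}\Big\}.$$

*Proof.* The first pair of inequalities follows from $\varepsilon\tanh k\le\tanh(\varepsilon k)\le\min\{\varepsilon k,1\}$. Since $\xi\cosh^{-2}\xi\le\tanh\xi$, we have $0<\lambda'\le\tanh\xi/\lambda\le\min\{1,1/\lambda\}$. This gives the second pair. ∎

### 2.2. The attenuation caused by the profile

The function $b$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. Hence $Q(\lambda(\xi))=-\log b(\xi)$ defines an increasing homeomorphism $Q$ of $[0,\infty)$. We extend it as an even function, so that

$$b_k=e^{-Q(\varepsilon\omega_k)}\qquad(k\in\mathbb Z).\tag{2.2}$$

The quotient of hyperbolic cosines in the definition of $b$ lies between $\frac12e^{\xi y}$ and $2e^{\xi y}$. With $m(s)=e^{-\Lambda(s)}$ we obtain

$$\frac12\int_0^1e^{-\xi s}\,dm(s)\le b(\xi)\le2\int_0^1e^{-\xi s}\,dm(s).\tag{2.3}$$

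The Laplace transform is bounded on $L^2[0,\infty)$ and $b$ decreases, so $(b_k)\in\ell^2$ for each $\mu$.

For $n\ge1$ define $X_n>0$ by $Q(X_n)=n$, and set $\Sigma(L)=\sum_{1\le n\le L}1/X_n$.

**Lemma 2.2.** *We have $\Sigma(L)\asymp J(L)$ for $L\in[1,\infty]$, with constants depending only on $h$.*

*Proof.* Let $s_n=\max\{s:\Lambda(s)\ge n\}$, so that $m(s_n)=e^{-n}$. Splitting the integrals in (2.3) at $s_n$ gives $\frac12e^{-2n}\le b(n/s_n)\le4e^{-n}$. Therefore

$$X_{n-2}\le\lambda(n/s_n)\le X_{2n+1}\qquad(n\ge3).$$

Moreover $\lambda(n/s_n)\asymp\sqrt{n/s_n}$, and $X_n$ increases. It follows that $\Sigma(L)$ is comparable to

$$\sum_{n\le L}\sqrt{\frac{s_n}n}=\int_0^1\frac1{2\sqrt s}\sum_{n\le\min\{L,\Lambda(s)\}}\frac1{\sqrt n}\,ds.$$

Since $2\sqrt t-2\le\sum_{n\le t}n^{-1/2}\le2\sqrt t$, this quantity lies between $J(L)-2$ and $J(L)$. It is also at least $\sqrt{s_1}>0$, and the claim follows. ∎

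**Lemma 2.3.** *Under the assumptions of Theorem 1.2 or Theorem 1.3, $Q(x)\sim\kappa x^p$ as $x\to\infty$. Here $(p,\kappa)=(2,d)$ in the first case, and $(p,\kappa)$ is given by (1.9) in the second.*

*Proof.* The integral in (2.3) is at least $\max_se^{-\xi s}m(s)$. Integrating by parts shows that it is at most $1+\xi$ times this maximum. Thus

$$-\log b(\xi)=\min_{0\le s\le1}\big(\xi s+\Lambda(s)\big)+O(\log\xi)\qquad(\xi\to\infty).$$

If $d>0$, the minimum is asymptotic to $d\xi$, because $\Lambda(s)$ is finite exactly for $s>d$. If $\Lambda(s)\sim cs^{-\gamma}$, the minimizers tend to $0$. Rescaling $s$ by $\xi^{-1/(1+\gamma)}$ then shows that the minimum is asymptotic to $\xi^{p/2}\min_{s>0}(s+cs^{-\gamma})=\kappa\xi^{p/2}$. It remains to use $\lambda(\xi)\sim\sqrt\xi$. ∎

## 3. Moment form of the control problem

From now on $z=x+iy$ denotes a complex variable. We shall use the two-constants theorem and the following form of the maximum principle [16]. Let $D\subset\mathbb C$ be open, with a complement that contains a segment. A subharmonic function on $D$ which is bounded above, and has nonpositive upper limit at each finite boundary point, is nonpositive.

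Set $\mathsf w_0=\dot\eta_0$ and $\mathsf w_k=(\dot\eta_{|k|}+i\omega_k\eta_{|k|})/\sqrt2$ for $k\neq0$. Then $\|w_\mu\|^2=\sum_{k\in\mathbb Z}|\mathsf w_k|^2$, and (2.1) becomes $\dot{\mathsf w}_k=i\omega_k\mathsf w_k-\pi^{-1/2}b_ku$. To an input $u$ we associate the entire function

$$F(z)=\frac1{\sqrt\pi}\int_{-\tau}^\tau e^{-izt}u(\tau+t)\,dt,\qquad|F(z)|\le\sqrt{T/\pi}\,\|u\|\,e^{\tau|y|}.\tag{3.1}$$

With $g_k^\mu=e^{i\omega_k\tau}\mathsf w_k(0)$ we have

$$e^{-i\omega_k\tau}\mathsf w_k(T)=g_k^\mu-b_kF(\omega_k).\tag{3.2}$$

By Lemma 2.1 and dominated convergence, $g^\mu\to g^0$ in $\ell^2(\mathbb Z)$, where $\sum_kg_k^0e^{ikt}=\sqrt\pi\,g(\tau+t)$. Let $Z_\sigma\subset\ell^2(\mathbb Z)$ consist of the sequences whose Fourier series vanish almost everywhere on $\sigma<|t|<\pi$. Parseval's identity gives

$$\rho(\sigma)=\operatorname{dist}(g^0,Z_\sigma).\tag{3.3}$$

Together with (3.2) for $\omega_k=k$ and $b_k=1$, this justifies the interpretation of $\rho$ given in Section 1. We also record that, for $q\in\ell^2(\mathbb Z)$,

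$$\sum_kb_kF(\omega_k)\overline{q_k}=\frac1{\sqrt\pi}\int_{-\tau}^\tau u(\tau+t)\overline{S(t)}\,dt,\qquad S(t)=\sum_kq_kb_ke^{i\omega_kt}.\tag{3.4}$$

Let $\mathcal Y_\mu$ be the set of sums $Y(t)=\sum_k\alpha_kb_ke^{i\omega_kt}$ with $\sum_k|\alpha_k|\le1$. Upper bounds for $r_\mu$ follow from propagation of smallness in this class.

**Proposition 3.1.** *Let $\tau\le\sigma\le\pi$. Assume that for every $\theta\in(0,1)$ and every family $Y_\mu\in\mathcal Y_\mu$ with*

$$|Y_\mu|\le e^{-L_\mu}\quad\text{on }[-\theta\tau,\theta\tau],\tag{3.5}$$

*we have $Y_\mu\to0$ pointwise on $(-\theta\sigma,\theta\sigma)$. Then $\limsup_{\mu\to0}r_\mu(L_\mu)\le\rho(\sigma)$.*

*Proof.* Let $\mathcal K\subset\ell^2$ be the closure of the set of sequences $(b_kF(\omega_k))$ with $\|u\|\le e^{L_\mu}$. Let $e^*$ be the point of this convex set nearest to $g^\mu$. Let $q^\mu$ be the unit vector in the direction of $g^\mu-e^*$, or zero if $g^\mu=e^*$. Then

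$$\operatorname{Re}\langle e',q^\mu\rangle\le\operatorname{Re}\langle g^\mu,q^\mu\rangle-r_\mu(L_\mu)\qquad(e'\in\mathcal K).$$

Denote by $S_\mu$ the function associated with $q^\mu$ in (3.4). Taking first $e'=0$, and then the supremum over $e'$, we find

$$r_\mu(L_\mu)\le|\langle g^\mu,q^\mu\rangle|,\qquad\|S_\mu\|_{L^2[-\tau,\tau]}\le Ce^{-L_\mu}.$$

Along a sequence realizing the upper limit, we may assume that $q^\mu\rightharpoonup q$ with $\|q\|\le1$. Put $S_0=\sum_kq_ke^{ikt}$.

Let $\chi$ be smooth and supported in $|t|<(1-\theta)\tau$. By Lemma 2.1, $|\hat\chi(\omega_k)|\le C(1+k^2)^{-1}$. Hence a fixed positive multiple of $S_\mu*\chi$ belongs to $\mathcal Y_\mu$ and satisfies (3.5). The same bound shows that $S_\mu*\chi\to S_0*\chi$ pointwise. By assumption, $S_0*\chi=0$ on $(-\theta\sigma,\theta\sigma)$.

As $\chi$ and $\theta$ are arbitrary, $S_0=0$ almost everywhere on $(-\sigma,\sigma)$. Thus $q\perp Z_\sigma$, and $|\langle g^0,q\rangle|\le\rho(\sigma)$ by (3.3). ∎

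For lower bounds, the difficulty is that a bounded residual constrains $F$ only at the points $\omega_k$. The next result passes from these points to the whole plane.

**Proposition 3.2.** *Let $\tau\le\sigma<\pi$. For small $\mu$, let $\Gamma_\mu$ be either $\mathbb R$ or a set $\{x\in\mathbb R:|x|\le a_\mu\text{ or }|x|\ge a'_\mu\}$ with $\varepsilon a_\mu\to\infty$. Assume that there are functions $W_\mu:\mathbb C\to\mathbb R$, Lipschitz uniformly in $\mu$ and vanishing at $0$, with the following properties.*

- **(a)** *$W_\mu$ is harmonic in $\mathbb C\setminus\Gamma_\mu$, and $W_\mu-\tau|y|$ is bounded below for each $\mu$.*
- **(b)** *$W_\mu(x)\ge\min\{Q(\varepsilon x),L_\mu\}-C$ for $x\in\Gamma_\mu$.*
- **(c)** *If $\mu\to0$ along a sequence and $x_\mu\in\mathbb R$ with $\varepsilon x_\mu$ bounded, then $\limsup\,(W_\mu(x_\mu+z)-W_\mu(x_\mu))\le\sigma|y|$ for every $z$.*

*Then $\liminf_{\mu\to0}r_\mu(L_\mu)\ge\rho(\sigma)$.*

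*Proof.* We work along a sequence realizing the lower limit, and we pass to subsequences freely. Choose inputs of norm at most $e^{L_\mu}$ with residual at most $r_\mu(L_\mu)+\mu$, and let $F_\mu$ be their transforms. Since $r_\mu\le\|g^\mu\|\le C$, formula (3.2) gives $|b_kF_\mu(\omega_k)|\le C$. By (2.2), (3.1) and (b),

$$|F_\mu(\omega_k)|\le Ce^{W_\mu(\omega_k)}\qquad(\omega_k\in\Gamma_\mu).\tag{3.6}$$

By (a), (3.1) and the maximum principle, $H_\mu=\sup_{\mathbb C}|F_\mu|e^{-W_\mu}$ is finite and equals the supremum over $\Gamma_\mu$.

**Step 1:** *$H_\mu$ is bounded.* Suppose that $H_\mu\to\infty$. Choose $x_\mu\in\Gamma_\mu$ at which $|F_\mu|e^{-W_\mu}\ge H_\mu/2$, and set

$$G_\mu(z)=H_\mu^{-1}e^{-W_\mu(x_\mu)}F_\mu(x_\mu+z).\tag{3.7}$$

Then $|G_\mu(z)|\le e^{W_\mu(x_\mu+z)-W_\mu(x_\mu)}\le e^{C|z|}$. So $G_\mu$ converges locally uniformly to an entire function $G$ with $|G(0)|\ge\frac12$. By (3.6), $G$ vanishes at every finite limit of points $\omega_k-x_\mu$ with $\omega_k\in\Gamma_\mu$.

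Suppose first that $\varepsilon|x_\mu|\to\infty$. One of the two unit intervals with endpoint $x_\mu$ lies in $\Gamma_\mu$, and by Lemma 2.1 the spacing of the frequencies there tends to zero. So $G$ vanishes on an interval, which is impossible.

Suppose next that $\varepsilon x_\mu$ is bounded. Then $\Gamma_\mu-x_\mu$ eventually contains any given bounded interval. The spacing is at most one, so $G$ has a zero in every closed unit interval, and hence at least $2R-C$ zeros in $[-R,R]$. By (c), $|G(z)|\le e^{\sigma|y|}$. Jensen's formula now gives $2R-O(\log R)\le2\sigma R/\pi+\log2$ as $R\to\infty$. This contradicts $\sigma<\pi$.

**Step 2:** *Passage to the limit.* By Step 1 and by (c) with $x_\mu=0$, the functions $F_\mu$ converge locally uniformly to an entire function $F_0$ with $|F_0(z)|\le Ce^{\sigma|y|}$. Fatou's lemma and (3.2) give

$$\big\|g^0-(F_0(k))_k\big\|_{\ell^2}\le\lim r_\mu(L_\mu).$$

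By the Paley–Wiener–Schwartz theorem, $F_0$ is the Fourier transform of a distribution supported in $[-\sigma,\sigma]$. The series $\sum_kF_0(k)e^{ikt}$ is $2\pi$ times the periodization of this distribution. Thus $(F_0(k))_k\in Z_\sigma$, and we conclude by (3.3). ∎

## 4. Propagation of smallness and an extremal potential

The first result of this section holds for every profile and will be used for Theorem 1.1.

**Lemma 4.1.** *Let $l>0$, and let $\mu_j\in(0,1]$ and $L_j\in[1,\infty]$ satisfy $\sqrt{\mu_j}\,J(L_j)\to\infty$. If $Y_j\in\mathcal Y_{\mu_j}$ and $|Y_j|\le e^{-L_j}$ on $[-l,l]$, then $Y_j\to0$ pointwise on $\mathbb R$.*

*Proof.* Consider the harmonic measure of the slit in the unit disc slit along $[-1,0]$. Let $\vartheta\in(0,1)$ be a lower bound for it on $(0,\frac12]$, and fix an integer $B\ge8/\vartheta$.

**Step 1:** *A single extension.* Let $Y\in\mathcal Y_\mu$ satisfy $|Y|\le e^{-n}$ on $[-l_1,l_1]$, where $l_1\ge l$ and $n\ge B$ is an integer. We claim that

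$$|Y(t)|\le e^{-n/B}\qquad\text{for real }t\text{ with }|t|\le l_1+\tfrac\vartheta4\min\{l,\varepsilon n/X_n\}.\tag{4.1}$$

Let $\tilde Y$ be the sum of the terms of $Y$ with $\varepsilon|\omega_k|\le X_n$. By (2.2), $|Y-\tilde Y|\le e^{-n}$ on $\mathbb R$, so $|\tilde Y|\le2e^{-n}$ on $[-l_1,l_1]$. In the discs with centres $\pm l_1$ and radius $R=\frac\vartheta2\min\{l,\varepsilon n/X_n\}$, we have $|\tilde Y|\le e^{RX_n/\varepsilon}\le e^{\vartheta n/2}$.

The two-constants theorem gives $|\tilde Y(t)|\le2e^{-\vartheta n/2}$ for real $t$ with $l_1\le|t|\le l_1+R/2$. Since $3e^{-\vartheta n/2}\le e^{-n/B}$, this proves (4.1).

**Step 2:** *Iteration.* By monotone convergence, we may lower the infinite $L_j$ to finite values without losing the hypothesis. Also $L_j\to\infty$, because $J(L)\le2\sqrt L$. Fix $i_0\ge1$, let $i_1$ be the largest integer with $B^{i_1}\le L_j$, and put $t_i=\sqrt{\mu_j}\,B^i/X_{B^i}$. Applying (4.1) with $n=B^{i_1},\dots,B^{i_0}$ in turn gives

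$$|Y_j(t)|\le\exp(-B^{i_0-1})\qquad\text{for }|t|\le\frac\vartheta4\sum_{i=i_0}^{i_1}\min\{l,t_i\}.\tag{4.2}$$

By Lemma 2.2,

$$B\sum_{i=i_0}^{i_1}t_i\ge\sqrt{\mu_j}\,\big(\Sigma(L_j)-\Sigma(B^{i_0})\big)\to\infty.$$

Suppose that the sum in (4.2) stayed bounded along a subsequence. Then the number of indices with $t_i>l$ would be bounded. Since $t_{i_0}$ is bounded and $t_{i+1}\le Bt_i$, the $t_i$ would be uniformly bounded, and so would their sum. This is a contradiction, so the sum in (4.2) tends to infinity. As $i_0$ is arbitrary, the lemma follows. ∎

We turn to the free boundary problem behind (1.8). Let $1<p\le2$ and $0<\tau<\sigma$.

The ratio $I_p/I_{p-2}$ is the mean of $t^2$ for the probability measure on $(0,1)$ proportional to $t^{p-2}[(1-t^2)(1-\nu^2t^2)]^{-1/2}dt$. Increasing $\nu$ multiplies this density by an increasing function of $t$, so the mean increases. As $\nu\to1$, the measure concentrates at $1$. Hence $\nu\mapsto\nu I_p/I_{p-2}$ is a homeomorphism of $(0,1)$. In particular, $M_p$ is well defined, continuous, and homogeneous of degree $p/(p-1)$.

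**Proposition 4.2.** *There is a function $f$, holomorphic in the upper half-plane and bounded and continuous in its closure, with $f(-\bar z)=\overline{f(z)}$, such that $f$ and $U(z)=\operatorname{Im}\int_0^zf$ have the following properties.*

1. *$f(0)=\sigma$, and $f(z)=\tau+O(|z|^{-2})$ at infinity.*
2. *$U(x)=|x|^p$ for $|x|\le a$.*
3. *$\operatorname{Re}f(x)=0$ for $a\le|x|\le a/\nu$.*
4. *$U(x)=M_p(\tau,\sigma)$ and $f(x)\in[0,\tau]$ for $|x|\ge a/\nu$.*
5. *$f(iy)$ decreases strictly from $\sigma$ to $\tau$ as $y$ goes from $0$ to $\infty$.*

*Proof.* Let $R(z)=\sqrt{(1-z^2)(1-\nu^2z^2)}$ be the branch in the closed upper half-plane with $R(0)=1$. It is positive on $[0,1)$, equals $-i|R|$ on $(1,1/\nu)$, and equals $-|R|$ on $(1/\nu,\infty)$. At infinity, $R(z)=-\nu z^2+O(1)$. We set

$$P(z)=\frac{\sigma-\nu\tau z^2}{R(z)},\qquad f_1(z)=(p-1)z^{p-1}\int_z^\infty\frac{P(\xi)}{\xi^p}\,d\xi,\qquad f(z)=f_1(z/a),$$

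where the integral is taken along a ray. Equivalently, $f_1(z)=(p-1)\int_1^\infty P(sz)s^{-p}ds$.

The singularities of $P$ are of inverse square root type. Moreover $P=\sigma+O(|z|^2)$ at $0$ and $P=\tau+O(|z|^{-2})$ at infinity, and $P(-\bar z)=\overline{P(z)}$. This gives the continuity, the boundedness, the symmetry and property 1.

The substitution $\xi=1/(\nu t)$ and the choice of $\nu$ yield

$$\int_{1/\nu}^\infty P(\xi)\xi^{-p}\,d\xi=\nu^{p-1}(\tau I_{p-2}-\sigma\nu I_p)=0.$$

Hence $f_1$ is real on $[1/\nu,\infty)$ and purely imaginary on $[1,1/\nu]$, which proves property 3. On $[0,1]$ we get $\operatorname{Im}f_1(x)=c_1x^{p-1}$ for a real constant $c_1$.

By reflection, $f_1/R$ extends holomorphically to $\mathbb C\setminus[-1,1]$, the singularities at $\pm1/\nu$ being removable. It vanishes at infinity and has at most inverse square root singularities at $\pm1$. Cauchy's formula gives

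$$f_1(z)=\frac{2c_1}\pi R(z)\int_0^1\frac{t^p\,dt}{R(t)(t^2-z^2)}.\tag{4.3}$$

Letting $z=iy\to0$, we obtain $\sigma=2c_1I_{p-2}/\pi$, that is, $c_1=pa^{p-1}$. Thus $\operatorname{Im}f(x)=px^{p-1}$ on $[0,a]$, which proves property 2.

For $x\ge1/\nu$ and $0<t<1$ we have $|R(x)|\le\nu(x^2-t^2)$. So (4.3) gives $0\le f_1(x)\le2c_1\nu I_p/\pi=\tau$. In particular $U$ is constant on $[a/\nu,\infty)$. To find its value, we integrate the identity $zf_1'=(p-1)(f_1-P)$ and get

$$p\int_0^zf_1=zf_1(z)+(p-1)\int_0^zP.$$

Taking imaginary parts at $z=1/\nu$ gives

$$U(a/\nu)=\frac{p-1}p\,a\int_1^{1/\nu}\frac{\sigma-\nu\tau x^2}{|R(x)|}\,dx=M_p(\tau,\sigma).$$

The last equality follows from the substitution $\nu^2x^2=1-(1-\nu^2)t^2$. This proves property 4.

Finally, (4.3) shows that $\operatorname{Im}f_1>0$ on $(1,1/\nu)$. So the bounded harmonic function $\operatorname{Im}f$ is nonnegative and not identically zero on the positive real axis, and it vanishes on the imaginary axis. It is therefore positive in the first quadrant. Hopf's lemma and the Cauchy–Riemann equations give $\frac d{dy}f(iy)=-\partial_x\operatorname{Im}f(iy)<0$ for $y>0$. This proves property 5. ∎

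We extend these functions to the lower half-plane by $U(\bar z)=U(z)$ and $f(\bar z)=-\overline{f(z)}$, and we put

$$\Gamma=\{x\in\mathbb R:\ |x|\le a\ \text{ or }\ |x|\ge a/\nu\}.$$

By property 3, $U$ is harmonic in $\mathbb C\setminus\Gamma$ and $f=\partial_yU+i\partial_xU$ is holomorphic there. Moreover, $U$ is Lipschitz on $\mathbb C$ and $U-\tau|y|$ is bounded.

## 5. Proof of the main results

We shall build weights from the functions

$$\ell_s(z)=\log\Big|1+\frac{\varepsilon(|y|-ix)}s\Big|\qquad(s>0).$$

Each of them is nonnegative, vanishes at $0$, is harmonic off the real axis, and has Lipschitz constant at most $\varepsilon/s$.

*Proof of Theorem 1.1.* When $\Sigma(L)<\infty$, we set

$$W(z)=\tau|y|+3\sum_{n\le L}\ell_{X_n}(z).\tag{5.1}$$

The second term has Lipschitz constant at most $3\varepsilon\Sigma(L)$. For real $x$ with $\varepsilon|x|\ge X_n$, we have $3\ell_{X_n}(x)\ge\frac32\log2>1$. Therefore

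$$W(x)\ge\min\{Q(\varepsilon x),L\}-1\qquad(x\in\mathbb R).\tag{5.2}$$

**Step 1:** *The shallow water limit.* Suppose that $\sqrt\mu J(L_\mu)\to0$. By Lemma 2.2, the weights (5.1) with $L=L_\mu$ satisfy the assumptions of Proposition 3.2 with $\Gamma_\mu=\mathbb R$ and $\sigma=\tau$. The assumption of Proposition 3.1 holds for $\sigma=\tau$ because $L_\mu\to\infty$. Hence $r_\mu(L_\mu)\to\rho(\tau)$.

If $\sqrt\mu J(L_\mu)\to\infty$, then Lemma 4.1 allows us to apply Proposition 3.1 with $\sigma=\pi$. Hence $r_\mu(L_\mu)\to0$.

In the next two steps, $\mu$ and $T>0$ are fixed. By Lemma 2.1, the coordinates $((\mathsf w_k)_k,\eta_0)$ identify $W^{\frac12,2}\times L^2$ with $\ell^2(\mathbb Z)\times\mathbb C$.

**Step 2:** *Controllability when $J(\infty)=\infty$.* Consider a continuous functional that vanishes on all states reached from rest. By (3.2), (3.4) and the equation $\ddot\eta_0=-\pi^{-1/2}u$, it corresponds to a pair $(q,q_*)\in\ell^2\times\mathbb C$ with

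$$S(t)+q_*(\tau-t)=0\qquad(|t|<\tau).$$

Let $\chi$ be smooth and supported in $|t|<\tau/2$. Then $S*\chi''$ is a multiple of an element of $\mathcal Y_\mu$, and it vanishes on $[-\tau/2,\tau/2]$. Lemma 4.1, with $\mu_j=\mu$ and $L_j=j$, shows that it vanishes on $\mathbb R$.

The frequencies are distinct, so $q_kb_k\omega_k^2\hat\chi(\omega_k)=0$ for all $k$ and all such $\chi$. Thus $q_k=0$ for $k\ne0$, and then $q_0=q_*=0$. The reachable space is therefore dense.

**Step 3:** *Lack of controllability when $J(\infty)<\infty$.* Suppose that the system is approximately controllable. Then there are functions $F_j$ of the form (3.1) with $F_j(0)\to1$ and $\sup_{k\ne0}|b_kF_j(\omega_k)|\to0$. Take $W$ from (5.1) with $L=\infty$. By (5.2),

$$\sup_{k\neq0}|F_j(\omega_k)|e^{-W(\omega_k)}\to0.$$

The number $H_j=\sup_{\mathbb C}|F_j|e^{-W}$ is finite, equals the supremum over $\mathbb R$, and is at least $\frac12$ for large $j$. Choose real points $x_j$ and functions $G_j$ as in (3.7). A subsequence converges to an entire function $G$ of exponential type with $|G(0)|\ge\frac12$. This function vanishes at every finite limit of points $\omega_k-x_j$ with $k\neq0$.

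If $|x_j|\to\infty$ along a subsequence, Lemma 2.1 shows that $G$ vanishes on $\mathbb R$. Otherwise we may assume that $x_j$ converges. Since $\omega_k\le\sqrt{k/\varepsilon}$, the number of zeros of $G$ in $|z|\le R$ then grows at least like $R^2$. Both alternatives are impossible for a nonzero function of exponential type. ∎

*Proof of Theorem 1.2 and of Theorem 1.3 for $\gamma>1$.* By Lemma 2.3, $Q(x)\sim\kappa x^p$ with $1<p\le2$. Set $N=(\kappa\varepsilon^p)^{-1/(p-1)}$, so that

$$\kappa|\varepsilon x|^p=N|x/N|^p,\qquad\varepsilon N\to\infty.\tag{5.3}$$

In both theorems, the assumption on the budget reads $L_\mu/N\to M_p(\tau,\sigma)$.

**Step 1:** *The lower bound.* There is nothing to prove if $\sigma=\pi$. Otherwise take $\beta>1$ with $\beta\sigma<\pi$, and set

$$W_\mu(z)=\beta NU(z/N),\qquad\Gamma_\mu=N\Gamma.$$

These functions are uniformly Lipschitz and satisfy (a) in Proposition 3.2.

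For $|x|\le Na$, we have $W_\mu(x)=\beta\kappa|\varepsilon x|^p\ge Q(\varepsilon x)-C$. For $|x|\ge Na/\nu$, we have $W_\mu(x)=\beta NM_p\ge L_\mu$ when $\mu$ is small. Here $M_p\ge a^p>0$, because $U$ is nondecreasing on the positive real axis. This proves (b).

If $\varepsilon x_\mu$ is bounded, then $x_\mu/N\to0$ by (5.3). Since $f(z)\to\sigma$ as $z\to0$ in the closed upper half-plane, we get $W_\mu(x_\mu+z)-W_\mu(x_\mu)\to\beta\sigma|y|$. So (c) holds with $\beta\sigma$ in place of $\sigma$. Letting $\beta\to1$, we obtain $\liminf r_\mu(L_\mu)\ge\rho(\sigma)$.

**Step 2:** *The upper bound.* Let $\theta\in(0,1)$, and let $Y_\mu\in\mathcal Y_\mu$ satisfy (3.5). In this step $f$, $U$, $a$ and $\Gamma$ refer to the pair $(\theta\tau,\theta\sigma)$, and $M=M_p(\theta\tau,\theta\sigma)$. By homogeneity, $L_\mu\ge NM$ for small $\mu$.

Put $\Psi(s)=\max_{x\in\mathbb R}(xs-|x|^p)$. For every $\kappa'<\kappa$ we have $Q(x)\ge\kappa'|x|^p-C_{\kappa'}$. Hence $Y_\mu$ is entire, and by (5.3),

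$$\log|Y_\mu(t)|\le\sup_{\omega\ge0}\big(\omega|\operatorname{Im}t|-Q(\varepsilon\omega)\big)\le N\Psi(\operatorname{Im}t)+o(N),\tag{5.4}$$

uniformly for $t$ in bounded subsets of $\mathbb C$. We introduce the Legendre transform

$$V=x\,\partial_xU+y\,\partial_yU-U=\operatorname{Im}(zf)-U.$$

It is continuous on $\mathbb C$, even in $y$, harmonic off $\Gamma$, and bounded by property 1. Therefore

$$\Theta(z)=\log|Y_\mu(f(z))|-NV(z)$$

is subharmonic and bounded above in $\mathbb C\setminus\Gamma$.

We estimate its boundary values. On both sides of $[-a,a]$, the function $\operatorname{Im}f$ is the derivative of $|x|^p$, so $V=\Psi(\operatorname{Im}f)$. There $\Theta\le o(N)$ by (5.4). On both sides of the rays $|x|\ge a/\nu$, we have $V=-M$ and $f\in[-\theta\tau,\theta\tau]$. There $\Theta\le0$ by (3.5). By the maximum principle, $\Theta\le o(N)$ throughout $\mathbb C\setminus\Gamma$.

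We now take $z=\pm iy$ with $y>0$ and obtain

$$\limsup_{\mu\to0}\frac1N\log\big|Y_\mu(\pm f(iy))\big|\le V(iy)=yf(iy)-\int_0^yf(is)\,ds.$$

By property 5, the right side is negative and $f(iy)$ takes every value in $(\theta\tau,\theta\sigma)$. Together with (3.5), this shows that $Y_\mu\to0$ on $(-\theta\sigma,\theta\sigma)$. Proposition 3.1 gives $\limsup r_\mu(L_\mu)\le\rho(\sigma)$. ∎

*Proof of Theorem 1.3 for $\gamma=1$.* We write $L=L_\mu$. Now $Q(x)\sim\kappa x$ with $\kappa=2\sqrt c$, and $\varepsilon\log L\to\pi(\sigma-\tau)/(2\kappa)$.

**Step 1:** *The lower bound.* We may assume that $\sigma<\pi$. Take $\beta>1$ such that $\sigma'=\tau+\beta(\sigma-\tau)<\pi$, and set

$$W_\mu(z)=\tau|y|+\frac{2\beta\kappa}\pi\int_1^{L\log L}\ell_s(z)\,ds,\qquad\Gamma_\mu=\mathbb R.$$

Property (a) is clear. Since $|\partial_x\ell_s|\le\varepsilon^2|x|/(s^2+\varepsilon^2x^2)$, we have

$$|\partial_xW_\mu|\le\beta\kappa\varepsilon,\qquad|\partial_yW_\mu|\le\tau+\frac{2\beta\kappa}\pi\,\varepsilon\log(L\log L)=\sigma'+o(1).$$

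This gives the uniform Lipschitz bound, and (c) with $\sigma'$ in place of $\sigma$.

To prove (b), write $\xi=\varepsilon|x|$ and use $\int_0^\infty\log(1+\xi^2/s^2)\,ds=\pi\xi$. Removing the two end intervals from this integral gives

$$W_\mu(x)\ge\frac{\beta\kappa}\pi\Big(\pi\xi-\log(1+\xi^2)-2-\frac{\xi^2}{L\log L}\Big).$$

For $\xi\le2L/\kappa$ and small $\mu$, the right side is at least $Q(\xi)-C$. For larger $\xi$, monotonicity in $|x|$ gives $W_\mu(x)\ge Q(2L/\kappa)-C\ge L-C$. We apply Proposition 3.2 and let $\beta\to1$.

**Step 2:** *The upper bound.* Let $Y_\mu\in\mathcal Y_\mu$ satisfy (3.5). Since $Q(x)\ge\theta\kappa|x|-C$, the function

$$\tilde Y(z)=Y_\mu\big(\theta\tau+2\theta\kappa\varepsilon z/\pi\big)$$

is holomorphic and bounded by $C$ in the strip $|y|<\pi/2$. For small $\mu$ it is bounded by $e^{-L}$ on $[-1,0]$.

Let $\varpi$ be the harmonic measure of $[-1,0]$ in the strip slit along this segment. By Hopf's lemma, $\varpi(1+iy)\ge c_0\cos y$ for some absolute constant $c_0>0$. Comparison with $c_0e^{1-x}\cos y$ gives $\varpi(x)\ge c_0e^{-x}$ for $x\ge1$. For fixed $t\in(\theta\tau,\theta\sigma)$ and small $\mu$, the two-constants theorem yields

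$$\log|Y_\mu(t)|\le C-c_0\,L\exp\Big(-\frac{\pi(t-\theta\tau)}{2\theta\kappa\varepsilon}\Big).$$

The right side tends to $-\infty$, because $(t-\theta\tau)/\theta<\sigma-\tau$. Negative $t$ are treated in the same way, and Proposition 3.1 applies. ∎

*Proof of Corollary 1.4.* Take $\tau<\sigma_1<\sigma<\sigma_2<\pi$, so that $\rho(\sigma_1)>\delta>\rho(\sigma_2)$. In the setting of Theorem 1.2 or Theorem 1.3, let $L^1_\mu$ and $L^2_\mu$ be budgets corresponding to $\sigma_1$ and $\sigma_2$. For small $\mu$ we have $r_\mu(L^1_\mu)>\delta>r_\mu(L^2_\mu)$, and hence

$$L_\mu^1\le\log\mathcal C_\mu(\delta)\le L_\mu^2.$$

We let $\mu\to0$ and then $\sigma_1,\sigma_2\to\sigma$, using the continuity of $M_p$.

If $d=0$, then $\Lambda$ is finite on $(0,1]$, and dominated convergence gives $J(L)=o(\sqrt L)$. By Theorem 1.1, $r_\mu(M/\mu)\to\rho(\tau)>\delta$ for every $M>0$. Thus $\mu\log\mathcal C_\mu(\delta)\to\infty$. ∎

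## 6. Conclusion

Among nonnegative profiles, approximate controllability in finite time depends only on how fast the wave maker fades at the surface. In the shallow water limit, the time $2\pi$ is a true barrier when $J(\infty)<\infty$. When $J(\infty)=\infty$ it can be crossed at a price. Submerged wave makers are the cheapest, and their cost exponent is inversely proportional to their depth.

The inputs involved are exponentially large compared with the initial waves. These are results about the linear model, and we make no claim for the nonlinear equations. We have also left out profiles that change sign, for which $b$ may have zeros, and wave makers with several independent inputs. It would be interesting to know whether a second input can lower the order $1/\mu$ of the logarithm of the cost.

## References

[1] P. Su, Asymptotic behaviour of a linearized water waves system in a rectangle, arXiv:2104.00286; published in Asymptotic Analysis.

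[2] P. Su, M. Tucsnak, G. Weiss, Stabilizability properties of a linearized water waves system, Systems & Control Letters 139 (2020) 104672.

[3] R. M. Reid, D. L. Russell, Boundary control and stability of linear water waves, SIAM J. Control Optim. 23 (1985) 111–121.

[4] S. Mottelet, Controllability and stabilization of a canal with wave generators, SIAM J. Control Optim. 38 (2000) 711–735.

[5] D. Lannes, The Water Waves Problem: Mathematical Analysis and Asymptotics, American Math. Soc., Providence, RI, 2013.

[6] M. Fontelos, J. López-Ríos, Controllability of surface gravity waves and the sloshing problem, ESAIM: COCV 29 (2023) 65.

[7] T. Alazard, P. Baldi, D. Han-Kwan, Control of water waves, J. Eur. Math. Soc. 20 (2018) 657–745.

[8] E. Fernández-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000) 465–514.

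[9] J. Dardé, S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation, Analysis & PDE 12 (2019) 1455–1488.

[10] J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic–hyperbolic example, Asymptotic Analysis 44 (2005) 237–257.

[11] K. Koike, V. Laheurte, Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$, arXiv:2609.35355.

[12] J.-L. Lions, Remarks on approximate controllability, J. Anal. Math. 59 (1992) 103–116.

[13] A. Beurling, Balayage of Fourier–Stieltjes transforms, in: The Collected Works of Arne Beurling, Vol. 2, Birkhäuser, Boston, 1989.

[14] P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

[15] E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

[16] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
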